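# A Short Proof of the Complexity Bounds for Learning with Quadratic Side Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic side knowledge confines a linear model to an intersection of ellipsoids. Tulabandhula and Rudin (2014) bounded the empirical Rademacher complexity of such a class by the square root of a trace, and used Gaussian concentration to obtain a lower bound of the same form. We show that their lower bound, with its exact constant, follows from a single hypothesis chosen by averaging. A second short argument, which quotes no outside result, removes the logarithmic and dimension-dependent losses. We also show that the lower bound needs a restriction on the circumscribing ellipsoid, and that both ellipsoids recommended in the original paper satisfy it.

## 1 Introduction

An expert may know that certain unlabeled examples should receive similar predictions, or that predictions should vary smoothly over a graph. For a linear model, knowledge of this kind is a quadratic constraint on the coefficients. Its value for generalization depends on how much it reduces the complexity of the hypothesis space.

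Tulabandhula and Rudin (2014), cited below as TR, measure this reduction through a circumscribing ellipsoid. Their central result is an upper bound (their Theorem 4) together with a lower bound of the same form (their Theorem 5). Nearly all of the work is in the lower bound, whose proof passes through a Lipschitz estimate, Gaussian concentration, integration of tails and a variance bound. Other known proofs of such lower bounds rest on a Khintchine inequality.

This paper makes the following contributions.

- We prove the lower bound in three short steps, without concentration and without comparing first and second moments (Theorem 1, proved in Section 5.1). The point is that the factor $\kappa$ in the bound is always $O(1/p)$, so one of the $p$ directions already gives enough.
- We give a second short proof, which writes down a good hypothesis for each sign pattern and replaces $\kappa/\log n$ by an absolute constant (Theorem 2).
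- We clarify the scope of the lower bound. The proof in TR establishes it for the class defined by the circumscribing ellipsoid. We recover that statement in full, and extend it to the intersection itself for both of their choices of ellipsoid (Corollary 1). For the intersection and an *arbitrary* circumscribing ellipsoid, the inequality is false (Proposition 1).

## 2 Quadratic Constraints

Fix examples $x_1,\dots,x_n\in\mathbb R^p$ with $n\ge2$ and $\|x_i\|\le X_b$, where $\|\cdot\|$ is the Euclidean norm. Let $X=[x_1\ \cdots\ x_n]$. We identify the function $x\mapsto\beta^Tx$ with $\beta$, so a hypothesis space is a nonempty bounded set $\mathcal F\subset\mathbb R^p$. For symmetric matrices $A$, write

$$\Xi(A)=\{\beta:\beta^TA\beta\le1\}\quad(A\succeq0),\qquad T(A)=\operatorname{trace}(X^TA^{-1}X)\quad(A\succ0).$$

In the setting of TR, the matrix $A_1=I/B_b^2$ expresses the norm bound $\|\beta\|\le B_b$, and $A_2\succeq0$ expresses the side knowledge. Put $A(\gamma)=\gamma A_1+(1-\gamma)A_2$ for $\gamma\in[0,1]$. Directly from the definitions,

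$$\Xi(A_1+A_2)\ \subseteq\ \Xi(A_1)\cap\Xi(A_2)\ \subseteq\ \Xi(A(\gamma)).\tag{1}$$

The sets on the right form the circumscribing family of Kahan (1968). TR write $A_{\mathrm{int}\gamma}$ for $A(\gamma)$.

## 3 Generalization Bounds

### 3.1 Definition of complexity measures

Let $\sigma$ be uniform on $\{-1,1\}^n$ and let $g$ be a standard Gaussian vector in $\mathbb R^n$. The empirical Rademacher and Gaussian complexities are

$$\bar{\mathcal R}(\mathcal F)=\frac1n\,\mathbb E\sup_{\beta\in\mathcal F}|\beta^TX\sigma|,\qquad \bar{\mathcal G}(\mathcal F)=\frac1n\,\mathbb E\sup_{\beta\in\mathcal F}|\beta^TXg|.$$

The lower bound of TR is stated in terms of a constant $C$, whose defining property is that

$$\bar{\mathcal G}(\mathcal F)\le C\log n\;\bar{\mathcal R}(\mathcal F)\tag{2}$$

for every class and every sample of size $n\ge2$. Such constants exist (Bartlett and Mendelson, 2002, Lemma 4), and $C$ below is any one of them. Since (2) is all that is assumed about $C$, every proof of a bound involving $C$ has to use it.

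### 3.2 Complexity results with quadratic constraints

Let $P$ be an orthogonal $p\times p$ matrix, and let $m$ be the smallest norm of a row of $PX$. Set

$$\kappa=\frac{1}{C\sqrt{1+2\pi pnX_b^2/m^2}},$$

with $\kappa=0$ if $m=0$. This is the constant of TR when $P$ diagonalizes the circumscribing ellipsoid. Our results hold for every $P$.

**Theorem 1** (Upper and lower bounds). *Let $A\succ0$.*

*(a) If $\mathcal F\subseteq\Xi(A)$, then*
$$\bar{\mathcal R}(\mathcal F)\le\frac1n\sqrt{T(A)}.\tag{3}$$

*(b) If $\mathcal F\supseteq\Xi(M)$ for some $M\succ0$ with $T(A)\le2p\,T(M)$, then*
$$\bar{\mathcal R}(\mathcal F)\ge\frac{\kappa}{n\log n}\sqrt{T(A)}.\tag{4}$$

*In particular, both bounds hold for $\mathcal F=\Xi(A)$.*

*Intuition:* The trace $T(M)$ is a sum of $p$ terms, each the squared norm of the predictions of one feasible hypothesis. Keeping only the largest term loses less than $\kappa$ already gives away.

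*Relation to standard results:* By (1), part (a) contains Theorem 4 of TR, and our proof of it is the usual one. Their proof of Theorem 5 takes the supremum over $\Xi(A(\gamma))$ from its first display onward. What it establishes is therefore the case $\mathcal F=\Xi(A)$, $M=A=A(\gamma)$ of part (b).

Part (b) also applies to the smaller class that the side knowledge actually defines. TR propose choosing $\gamma$ to minimize either the trace or the volume, and both choices are covered.

**Corollary 1** (The intersection). *Let $\mathcal F=\Xi(A_1)\cap\Xi(A_2)$ and $A=A(\gamma)\succ0$. Then (3) and (4) hold in each of the following cases:*

1. *$T(A)\le T(A(\frac12))$, as is the case when $\gamma$ minimizes the trace;*
2. *$\frac1{2p}\le\gamma\le1-\frac1{2p}$;*
3. *$\gamma$ minimizes the volume of $\Xi(A(\gamma))$ over $[0,1]$.*

Some condition on $\gamma$ is unavoidable. This is so even for *tight* ellipsoids, meaning those for which no other ellipsoid lies between them and the intersection.

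**Proposition 1.** *There are $X,A_1,A_2$ and a tight ellipsoid $\Xi(A(\gamma))$ such that (4) fails for $\mathcal F=\Xi(A_1)\cap\Xi(A_2)$ and $A=A(\gamma)$.*

**Lower bound with an absolute constant:** The next statement does not involve $C$, and its proof does not use (2).

**Theorem 2.** *If $\mathcal F\supseteq\Xi(M)$ with $M\succ0$, then*
$$\bar{\mathcal R}(\mathcal F)\ge\frac1n\sqrt{T(M)/e}.$$
*Consequently, for $\mathcal F=\Xi(A_1)\cap\Xi(A_2)$ and $T_*=\inf_{0<\gamma\le1}T(A(\gamma))$,*
$$\frac1{\sqrt{2e}}\cdot\frac{\sqrt{T_*}}{n}\le\bar{\mathcal R}(\mathcal F)\le\frac{\sqrt{T_*}}n.$$

*Intuition:* We read the signs one at a time, and each sign pushes a vector at a right angle to its current position. The correlation with the signs grows at first order, while the length grows only at second order.

*Comparison to Theorem 1:* Theorem 2 implies Theorem 1(b). The deduction, given in Section 5.4, uses (2) only to check that $C\log n\ge2/\sqrt\pi$.

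**Remark 1.** The other quadratic bound of TR and their conic bound both follow from (3), without convex duality.

- *Their Theorem 6.* For $\eta\in[0,1]$, let $Q=(1-\eta)I+\eta A_2$ and $c=(1-\eta)B_b^2+\eta$, and suppose $Q\succ0$. The intersection lies in $\Xi(Q/c)$, so $n\bar{\mathcal R}(\mathcal F)\le\sqrt{c\,T(Q)}\le T(Q)/4+c$.
- *Their Theorem 7.* Suppose every $\beta\in\mathcal F$ satisfies $\|\beta\|\le B_b$ and $\|Q_k\beta\|\le a_k^T\beta+d_k$, where $Q_k\succ0$ and $k=1,\dots,K$. Then $\|\beta\|\le\rho_k:=(B_b\|a_k\|+d_k)/\lambda_{\min}(Q_k)$ for each $k$. Applying (3) to a ball gives $\bar{\mathcal R}(\mathcal F)\le X_b\min\{B_b,\rho_1,\dots,\rho_K\}/\sqrt n$, the case of radius zero being trivial. Their bound has the average of the $\rho_k$ in place of their minimum.

## 4 Related Work

Two-sided trace bounds for a single ellipsoid are well known. Rosenberg and Bartlett (2007) give one for co-regularized kernel classes. The shortest derivation we know is that of Awasthi, Frank and Mohri (2020), who apply Jensen's inequality and then Khintchine's inequality in each coordinate. After a change of variables, their argument gives the first inequality of Theorem 2 with the sharp constant $1/\sqrt2$ of Szarek (1976). We therefore claim no novelty for that inequality.

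The substance of this route is the Khintchine inequality. It can be proved, with a weaker constant, from a fourth moment and Hölder's inequality (Littlewood, 1930). The sharp form has short proofs by Fourier analysis on the cube (Latała and Oleszkiewicz, 1994) and through a third moment (Tang and Tkocz, 2026). To reach (4) from any of these, one must still bound $\kappa$ and invoke (2). Section 5.1 keeps only those two last steps and replaces the moment comparison by the fact that a maximum is at least an average.

Several ingredients below are borrowed. Testing the Gaussian complexity on one axis is an intermediate step in TR, who then strengthen it by concentration. Our observation is that one well-chosen hypothesis already yields their final bound. The comparison (1) of an intersection with a single ellipsoid is standard in the study of localized kernel classes (Mendelson, 2003).

The product in Section 5.4 is a real, vector-valued form of the Riesz product $\prod_k(1+\mathrm i\,a_k\sigma_k)$, a device that goes back to Salem and Zygmund (1947); see Blei (2018) for Riesz products in this context. Related operator products and recursions appear in Tomczak-Jaegermann (1974) and Fournier (1974).

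## 5 Proofs

### 5.1 Proof of Theorem 1

**Upper bound.** For $\beta\in\Xi(A)$, Cauchy–Schwarz gives $|\beta^TX\sigma|\le\|A^{-1/2}X\sigma\|$. Since $\mathbb E[\sigma\sigma^T]=I$,
$$n\bar{\mathcal R}(\mathcal F)\le\big(\mathbb E\|A^{-1/2}X\sigma\|^2\big)^{1/2}=\sqrt{T(A)}.$$

**Lower bound.** The squared norms of the $p$ rows of $PX$ sum to $\sum_i\|x_i\|^2$. Hence $pm^2\le nX_b^2$, and so
$$C\kappa\le\frac1{p\sqrt{2\pi}}.\tag{5}$$

The columns $u_1,\dots,u_p$ of $M^{-1/2}$ lie in $\Xi(M)\subseteq\mathcal F$ and satisfy $\sum_j\|X^Tu_j\|^2=T(M)$. One of them, $u$, therefore has $\|X^Tu\|^2\ge T(M)/p\ge T(A)/(2p^2)$.

The variable $u^TXg$ is a centered Gaussian with standard deviation $\|X^Tu\|$. By the definition (2) of $C$,
$$Cn\log n\;\bar{\mathcal R}(\mathcal F)\ \ge\ \mathbb E|u^TXg|\ =\ \sqrt{\frac2\pi}\,\|X^Tu\|\ \ge\ \frac{\sqrt{T(A)}}{p\sqrt\pi}\ \ge\ C\kappa\sqrt{T(A)}.\qquad\square$$

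**Remark 2.** If $X_b$ bounds only the coordinates of the examples, then $m^2\le nX_b^2$ and $C\kappa\le1/\sqrt{2\pi p}$. The same proof then gives (4) whenever $T(A)\le2T(M)$. This includes $\mathcal F=\Xi(A)$ and case 1 of Corollary 1.

### 5.2 Proof of Corollary 1

Take $M=A_1+A_2=2A(\frac12)$. By (1), it suffices to check that $T(A)\le2p\,T(M)$.

In case 1, $T(A)\le T(A(\frac12))=2T(M)$.

In the other two cases we show $M\preceq2pA$, which implies $A^{-1}\preceq2pM^{-1}$. In case 2 this holds because $2p\gamma\ge1$ and $2p(1-\gamma)\ge1$. In case 3, $A$ maximizes the determinant within the family. The right derivative of $s\mapsto\log\det((1-s)A+sM/2)$ at $s=0$ is therefore nonpositive, and it equals $\frac12\operatorname{trace}(A^{-1}M)-p$. Thus the positive definite matrix $A^{-1/2}MA^{-1/2}$ has trace at most $2p$, so all its eigenvalues are at most $2p$. $\square$

### 5.3 Proof of Proposition 1

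Take $n=p=2$, $X=I$, $X_b=B_b=1$, $\gamma=0$ and $A_2=\operatorname{diag}(2,\varepsilon)$ with $0<\varepsilon<1$.

An arc of the boundary of $\Xi(A_2)$ around $(1/\sqrt2,0)$ lies in $\mathcal F$. Any ellipse between $\mathcal F$ and $\Xi(A_2)$ has this arc on its boundary, and so equals $\Xi(A_2)$. Hence $\Xi(A_2)$ is tight.

For every $P$ we have $m=1$, so $\kappa=1/(C\sqrt{1+8\pi})$ does not depend on $\varepsilon$. Since $T(A_2)>1/\varepsilon$, the right side of (4) tends to infinity as $\varepsilon\to0$. The left side is at most $1/\sqrt2$, by (3) applied to the unit ball. $\square$

### 5.4 Proof of Theorem 2

We may assume $T(M)>0$. Put $v_i=M^{-1/2}x_i/\sqrt{T(M)}$, so that $\sum_i\|v_i\|^2=1$. Define a random vector $(t,w)\in\mathbb R\times\mathbb R^p$ by

$$\begin{pmatrix}t\\ w\end{pmatrix}=(I+\sigma_nJ_n)\cdots(I+\sigma_1J_1)\begin{pmatrix}1\\0\end{pmatrix},\qquad J_i=\begin{pmatrix}0&-v_i^T\\ v_i&0\end{pmatrix}.$$

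**Length.** For every $z$, the vector $J_iz$ is orthogonal to $z$ and has norm at most $\|v_i\|\|z\|$. By Pythagoras, $\|w\|^2\le\prod_i(1+\|v_i\|^2)\le e$. Hence $\beta_\sigma=M^{-1/2}w/\sqrt e$ lies in $\Xi(M)\subseteq\mathcal F$ for every $\sigma$.

**Correlation.** The factors are independent, each has mean $I$, and $\mathbb E[\sigma_i(I+\sigma_iJ_i)]=J_i$. Hence $\mathbb E[\sigma_iw]=v_i$, and

$$n\bar{\mathcal R}(\mathcal F)\ \ge\ \mathbb E[\beta_\sigma^TX\sigma]\ =\ \sqrt{T(M)/e}\,\sum_iv_i^T\,\mathbb E[\sigma_iw]\ =\ \sqrt{T(M)/e}.$$

For the intersection, take $M=A_1+A_2$, for which $T(M)=T(A(\frac12))/2\ge T_*/2$. The upper bound follows from (1) and (3). $\square$

**Recovering Theorem 1(b).** A single function with values $(1,1,0,\dots,0)$ on a sample has $n\bar{\mathcal G}=2/\sqrt\pi$ and $n\bar{\mathcal R}=1$. So any $C$ satisfying (2) has $C\log n\ge2/\sqrt\pi$, and (5) gives $\kappa/\log n\le1/(p\sqrt8)$. If $T(A)\le2p\,T(M)$, then

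$$\frac{\kappa}{\log n}\sqrt{T(A)}\ \le\ \sqrt{\frac{T(M)}{4p}}\ \le\ \sqrt{\frac{T(M)}e}\ \le\ n\bar{\mathcal R}(\mathcal F).$$

## 6 Conclusion

The lower bound of TR is already supplied by one hypothesis, so it needs no concentration argument. Letting the hypothesis depend on the signs, through one matrix product, improves the factor to an absolute constant. Both proofs use only an inscribed ellipsoid, and for that reason they apply to the constrained hypothesis space itself. In particular, the optimized upper bound of TR is always within a factor $\sqrt{2e}$ of the true complexity.

## References

P. Awasthi, N. Frank and M. Mohri. On the Rademacher complexity of linear hypothesis sets. arXiv:2007.11045, 2020.

P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

R. Blei. From Parseval to Grothendieck and a little beyond, part I. arXiv:1812.05412, 2018.

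J. J. F. Fournier. An interpolation problem for coefficients of $H^\infty$ functions. *Proceedings of the American Mathematical Society*, 42, 1974.

W. Kahan. Circumscribing an ellipsoid about the intersection of two ellipsoids. *Canadian Mathematical Bulletin*, 11(3):437–441, 1968.

R. Latała and K. Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. *Studia Mathematica*, 109:101–104, 1994.

J. E. Littlewood. On bounded bilinear forms in an infinite number of variables. *Quarterly Journal of Mathematics*, 1:164–174, 1930.

S. Mendelson. On the performance of kernel classes. *Journal of Machine Learning Research*, 4:759–771, 2003.

D. S. Rosenberg and P. L. Bartlett. The Rademacher complexity of co-regularized kernel classes. In *Proceedings of AISTATS*, PMLR 2:396–403, 2007.

R. Salem and A. Zygmund. On a theorem of Banach. *Proceedings of the National Academy of Sciences*, 33:293–295, 1947.

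S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58:197–208, 1976.

C. Tang and T. Tkocz. Szarek and Ball made simple. arXiv:2610.28384, 2026.

N. Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$ ($1\le p<\infty$). *Studia Mathematica*, 50:163–182, 1974.

T. Tulabandhula and C. Rudin. Generalization bounds for learning with linear, polygonal, quadratic and conic side knowledge. arXiv:1405.7764, 2014.
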